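# A Short Proof of Robustness for Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Computation-aware Gaussian processes (IterGPs) build a posterior from a few linear projections of the data. The main theorem of Sinaga *et al.* (2024) says that one outlier can move this posterior arbitrarily far, whereas a weighted variant, IterRCGP, has bounded posterior influence. We give a short, self-contained proof based on one projection identity. The same identity gives a matching lower bound. This shows that the theorem as printed omits two necessary conditions, one on the projections and one on the derivative of the weight. In the original setting, we prove each of its conclusions in exactly the cases where it is true.

## 1 Introduction

Exact regression with a Gaussian process (GP; Rasmussen and Williams, 2006) requires solving a linear system as large as the dataset. The IterGP of Wenger *et al.* (2022) solves it only within a subspace spanned by chosen *actions*, and widens the posterior to account for the rest.

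Outliers are a separate difficulty. Altamirano *et al.* (2024) address them with the robust conjugate GP (RCGP), which gives extreme observations small weights. They measure robustness by the posterior influence function (PIF), the Kullback–Leibler divergence between the clean and contaminated posteriors. Related guarantees exist for Kalman filters (Duran-Martin *et al.*, 2024) and multi-output GPs (Rooijakkers *et al.*, 2025).

Sinaga *et al.* (2024) combine the two constructions into IterRCGP. Their main result, Proposition 1, concerns the PIFs of IterGP and IterRCGP. Its proof occupies their equations (S1)–(S78). It derives a pseudo-inverse formula by three uses of the Woodbury identity, estimates the trace, mean and determinant terms separately, and imports the final estimate of the mean from the RCGP analysis. The later version (Sinaga *et al.*, 2025) keeps the same hypotheses and also describes a proof through pseudo-inverses. We know of no simpler earlier proof.

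**Contributions.**

- We prove the robustness theorem from the Gaussian divergence formula and one short lemma (Appendix A). We use no pseudo-inverse, no matrix inversion identity and no earlier robustness result.
- We determine the PIF up to constants, and hence find exactly which weights satisfy the original bound.
- We show that the same lemma handles the usual data-dependent actions, which the original proof does not treat.

## 2 Preliminaries

Let $\mathcal D=\{(\mathbf x_j,y_j)\}_{j=1}^n$ be the data and $\sigma^2>0$ the noise variance. Under the prior $\mathcal{GP}(m,k)$, the latent values at the inputs have law $\mathbf f\sim\mathcal N(\mathbf m,\mathbf K)$. As in the original proof, all hyperparameters are fixed and $\mathbf K$ is invertible. A remark in Appendix A covers singular $\mathbf K$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order.

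**Robust conjugate Gaussian process.** Let $w(\mathbf x,y)>0$ be a weight that is differentiable in $y$. RCGP assigns to observation $j$ the variance and residual

$$\lambda_j=\frac{\sigma^4}{2w(\mathbf x_j,y_j)^2},\qquad z_j=y_j-m(\mathbf x_j)-\sigma^2\,\partial_y\log w^2(\mathbf x_j,y_j). \tag{1}$$

Put $\tilde{\mathbf K}=\mathbf K+\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. In the notation of Altamirano *et al.* (2024), $\tilde{\mathbf K}=\mathbf K+\sigma^2\mathbf J_{\mathbf w}$ and $\mathbf z=\mathbf y-\mathbf m_{\mathbf w}$.

## 3 Computation-aware RCGPs

Let the actions be the linearly independent columns of $\mathbf S\in\mathbb R^{n\times i}$, where $0\le i\le n$. The IterRCGP posterior after $i$ iterations (Sinaga *et al.*, 2024, Eqs. 9–10) is

$$p(\mathbf f\mid\mathcal D)=\mathcal N(\mathbf m+\mathbf K\mathbf C\mathbf z,\ \boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\mathbf K-\mathbf K\mathbf C\mathbf K,\qquad \mathbf C=\mathbf S(\mathbf S^\top\tilde{\mathbf K}\mathbf S)^{-1}\mathbf S^\top, \tag{2}$$

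with $\mathbf C=\mathbf 0$ if $i=0$. IterGP is the case $w\equiv\sigma/\sqrt2$. The closed form of $\mathbf C$ is from Wenger *et al.* (2022).

Direct multiplication shows that $\tilde{\mathbf K}^{1/2}\mathbf C\tilde{\mathbf K}^{1/2}$ is symmetric and idempotent, and that $\mathbf C\tilde{\mathbf K}\mathbf S=\mathbf S$. Hence

$$\mathbf 0\preceq\mathbf C\preceq\tilde{\mathbf K}^{-1},\qquad \mathbf C\tilde{\mathbf K}\mathbf s=\mathbf s\quad\text{for all }\mathbf s\in\operatorname{range}\mathbf S. \tag{3}$$

These are standard properties of a Galerkin projection (Saad, 2003).

The appendix of Sinaga *et al.* (2024) writes the covariance as $\sigma^2\mathbf K\mathbf C\mathbf J_{\mathbf w}$ and inverts it. That matrix has rank $i$ and equals $\boldsymbol\Sigma$ only when $i=n$. We use (2), which is how their main text defines the method.

## 4 Theoretical results

Relabel the data so that the contaminated observation is the last one. Let $\mathcal D_t$ be $\mathcal D$ with $y_n$ replaced by $t\in\mathbb R$, and define

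$$\mathrm{PIF}(t)=\mathrm{KL}\big(p(\mathbf f\mid\mathcal D)\,\|\,p(\mathbf f\mid\mathcal D_t)\big).$$

A method is *robust* if its PIF is bounded. Let $\mathbf e$ be the $n$th coordinate vector, and set

$$\omega(t)=w(\mathbf x_n,t)^2,\qquad \psi(t)=t\,\omega(t)-\sigma^2\omega'(t).$$

We write $g\lesssim h$ if $g(t)\le c\,h(t)$ for all $t$, with $c$ independent of $t$. We write $g\asymp h$ if this holds in both directions.

For every $i$, Sinaga *et al.* (2024)[Proposition 1] assert that $\mathrm{PIF}_{\mathrm{IterGP}}(t)=C_1(t-y_n)^2$ diverges, and that $\sup w<\infty$ implies

$$\mathrm{PIF}_{\mathrm{IterRCGP}}(t)\le C_2\,\big(t\,\omega(t)\big)^2+C_3. \tag{4}$$

They conclude that IterRCGP is robust when $t\,\omega(t)$ is bounded. Their main text prints (4) as an equality; the inequality is their (S27). Their proof uses the same actions for both datasets, and so do we until Proposition 3.

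**Proposition 1.** *(Robustness property)*
*Fix $i\in\{0,\dots,n\}$ and actions $\mathbf S$. If $\mathbf S^\top\mathbf e=\mathbf 0$, both PIFs vanish identically. Otherwise*

$$\mathrm{PIF}_{\mathrm{IterGP}}(t)=C_1(t-y_n)^2\quad\text{with }C_1>0, \tag{5}$$

*so IterGP is not robust, and for every weight with $\sup w<\infty$,*

$$1+\mathrm{PIF}_{\mathrm{IterRCGP}}(t)\asymp1+\psi(t)^2. \tag{6}$$

The idea is that the covariance stays between two fixed positive definite matrices, so only the mean can escape. The outlier's residual enters the mean through $z_n\mathbf C\mathbf e$. Identity (3) forces $\mathbf C\mathbf e$ to have size $1/\lambda_n$, and $z_n/\lambda_n$ is a constant multiple of $\psi$ plus a bounded term.

**Corollary 2.** *(Exact range of the original bound)*
*Let $\sup w<\infty$ and $\mathbf S^\top\mathbf e\ne\mathbf 0$. Then (4) holds for some constants $C_2,C_3$ if and only if*

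$$|\omega'(t)|\lesssim1+|t|\,\omega(t). \tag{7}$$

*If $\sup_t|t|\,\omega(t)<\infty$, then IterRCGP is robust if and only if $\omega'$ is bounded.*

The original statement therefore cannot be proved verbatim. Its divergence claim fails when no action involves the outlier, as at $i=0$. Its bound (4) fails for weights that violate (7), and Appendix B gives a smooth example.

Condition (7) holds for all three weights in Altamirano *et al.* (2024)[Table 1]. Two are constant in $y$. The third is the inverse multiquadric (IMQ) weight, for which $\omega(t)=\beta^2/\big(1+(t-m(\mathbf x_n))^2/c^2\big)$ and $|\omega'|\le\beta^2/c$.

Conditions of this kind have precedents. Bharti *et al.* (2026) assume that both the weight and its gradient are bounded in their study of score-matching posteriors. Equation (6) also reflects the classical link between bounded scores and bounded influence, which Marusic *et al.* (2025) develop for generalized posteriors with a different PIF.

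The last result goes beyond the original setting and is not needed for the two above.

**Proposition 3.** *(Data-dependent actions)*
*Let $\sup w<\infty$ and allow the actions to depend on $t$.*

1. *With the IMQ weight, IterRCGP is robust under every policy for choosing actions.*
2. *The upper bound in (6) holds if the actions are coordinate vectors or eigenvectors of $\tilde{\mathbf K}$.*
3. *Both bounds in (6) hold after $i\ge1$ steps of conjugate gradients started at zero, with any fixed positive definite preconditioner. In particular, IterGP with this policy is not robust.*

## 5 Conclusion

The robustness of IterRCGP follows from the projection property (3). For fixed actions that involve the outlier, the PIF grows like $\psi^2$ at every iteration, so stopping the solver early changes only the constants. These constants may depend on the kernel matrix, the clean data and the actions. We have not treated hyperparameters fitted to contaminated data, or the separate convergence and worst-case error results of Sinaga *et al.* (2024).

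## A Proof of Proposition 1

**Posterior influence function.** A subscript $t$ marks quantities computed from $\mathcal D_t$. Like Altamirano *et al.* (2024) and Sinaga *et al.* (2024), we start from the divergence between two Gaussians:

$$2\,\mathrm{PIF}(t)=\underbrace{\operatorname{Tr}(\boldsymbol\Sigma_t^{-1}\boldsymbol\Sigma)-n+\ln\frac{\det\boldsymbol\Sigma_t}{\det\boldsymbol\Sigma}}_{B(t)}+\big\|\boldsymbol\Sigma_t^{-1/2}\mathbf K(\mathbf C_t\mathbf z_t-\mathbf C\mathbf z)\big\|^2. \tag{A1}$$

Here $B(t)\ge0$, since it is twice the divergence between the centred Gaussians.

Only the last variance and the last residual in (1) depend on $t$. Call them $\lambda$ and $\zeta$. Then

$$\tilde{\mathbf K}_t=\mathbf A+\lambda\,\mathbf e\mathbf e^\top,\qquad \mathbf z_t=\mathbf b+\zeta\,\mathbf e,\qquad \frac{\zeta}{\lambda}=\frac{2}{\sigma^4}\big(\psi(t)-m(\mathbf x_n)\,\omega(t)\big), \tag{A2}$$

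with $\mathbf A$ and $\mathbf b$ independent of $t$. Every variance in (1) is at least $\varepsilon=\sigma^4/(2\sup w^2)>0$. So (3) gives $\mathbf 0\preceq\mathbf C_t\preceq(\mathbf K+\varepsilon\mathbf I)^{-1}$, and therefore

$$\|\mathbf C_t\|\le1/\varepsilon,\qquad \varepsilon\mathbf K(\mathbf K+\varepsilon\mathbf I)^{-1}\preceq\boldsymbol\Sigma_t\preceq\mathbf K. \tag{A3}$$

**Lemma 4.** *If $\mathbf s\in\operatorname{range}\mathbf S$ and $\mathbf e^\top\mathbf s=1$, then*

$$\frac{1}{1+\|\mathbf A\mathbf s\|/\varepsilon}\ \le\ \lambda\,\|\mathbf C_t\mathbf e\|\ \le\ \|\mathbf s\|+\|\mathbf A\mathbf s\|/\varepsilon.$$

*Proof.* By (3) and (A2),

$$\mathbf s=\mathbf C_t\tilde{\mathbf K}_t\mathbf s=\mathbf C_t(\mathbf A\mathbf s+\lambda\mathbf e).$$

Thus $\lambda\mathbf C_t\mathbf e=\mathbf s-\mathbf C_t\mathbf A\mathbf s$, which gives the upper bound. Taking the inner product of the display with $\mathbf e$ gives $1=(\mathbf C_t\mathbf e)^\top(\mathbf A\mathbf s+\lambda\mathbf e)\le\|\mathbf C_t\mathbf e\|\,(\|\mathbf A\mathbf s\|+\lambda)$. Since $\lambda\ge\varepsilon$, the lower bound follows. ∎

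If $\mathbf S^\top\mathbf e=\mathbf 0$, then $\mathbf S^\top\tilde{\mathbf K}_t\mathbf S$ and $\mathbf S^\top\mathbf z_t$ do not depend on $t$. Neither does the posterior (2), so the PIF is zero. Otherwise a multiple of some action has last entry $1$, and Lemma 4 gives $\|\mathbf C_t\mathbf e\|\asymp1/\lambda$.

**PIF for the IterGP.** This is the original computation, carried out with the covariance (2). We have $\mathbf C_t=\mathbf C$, $\boldsymbol\Sigma_t=\boldsymbol\Sigma$ and $\mathbf z_t-\mathbf z=(t-y_n)\mathbf e$. So (A1) gives (5) with $C_1=\frac12\|\boldsymbol\Sigma^{-1/2}\mathbf K\mathbf C\mathbf e\|^2$. This is positive because $\mathbf C\mathbf e\ne\mathbf 0$.

**PIF for the IterRCGP.** By (A3), the eigenvalues of $\boldsymbol\Sigma_t$ stay in a fixed compact subinterval of $(0,\infty)$. Hence $B(t)$ is bounded, and the last term of (A1) is comparable to the squared norm of

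$$\mathbf C_t\mathbf z_t-\mathbf C\mathbf z=\zeta\,\mathbf C_t\mathbf e+(\mathbf C_t\mathbf b-\mathbf C\mathbf z).$$

The term in parentheses is bounded, again by (A3). Since $1+\|\mathbf u+\mathbf r\|^2\asymp1+\|\mathbf u\|^2$ whenever $\mathbf r$ is bounded,

$$1+\mathrm{PIF}(t)\asymp1+\zeta^2\|\mathbf C_t\mathbf e\|^2. \tag{A4}$$

By Lemma 4, the right side is comparable to $1+(\zeta/\lambda)^2$. By (A2) and the boundedness of $\omega$, this is comparable to $1+\psi(t)^2$. This proves (6). ∎

*Remark.* If $\mathbf K$ is singular, (A3) shows that all the posteriors are uniformly nondegenerate on their common support $\mathbf m+\operatorname{range}\mathbf K$. Reading (A1) on that space gives the identity in (5) and all upper bounds on the PIF as before. Invertibility is needed only for $C_1>0$ and the lower bounds on the PIF.

## B Proof of Corollary 2

By (6), the bound (4) holds for some constants exactly when $|\psi(t)|\lesssim1+|t|\,\omega(t)$. Since $\sigma^2\omega'=t\,\omega-\psi$, this is equivalent to (7). Also by (6), the PIF is bounded exactly when $\psi$ is. If $|t|\,\omega$ is bounded, this is equivalent to $\omega'$ being bounded. ∎

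**Counterexamples to the printed statement.** These can be checked without Proposition 1. Take $n=i=1$, $\mathbf K=\sigma=1$ and $m=y_1=0$. Then (2) becomes

$$p(f\mid\mathcal D_t)=\mathcal N\!\left(\frac{2\psi(t)}{1+2\omega(t)},\ \frac1{1+2\omega(t)}\right).$$

The variance is at most $1$, so the PIF is unbounded whenever the mean is.

- *A derivative condition is needed.* Let $\omega(t)=(2+\sin t^4)/(1+t^2)$. Then $\omega\le3$ and $|t|\,\omega\le3/2$, so both original hypotheses hold. Along $t_k=(2\pi k)^{1/4}$ we have $\omega'(t_k)\sim4t_k$, and the mean is asymptotic to $-8t_k$. Since $i=n$, this example also applies to Altamirano *et al.* (2024)[Proposition 3.2] as stated.
- *The bound on $t\,\omega$ must be two-sided.* The printed hypothesis is $\sup_t t\,\omega(t)<\infty$. It holds for $\omega(t)=1/(1+e^t)$, yet the mean diverges as $t\to-\infty$. Ezzerg *et al.* (2025) state the condition with the absolute value.
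- *The bound (4) cannot be an equality.* Let $\omega(t)=1/(1+t^2)$. Equality at $t=0$ forces $C_3=0$, and hence $\mathrm{PIF}(t)\to0$ as $t\to\infty$. But the contaminated posterior tends to $\mathcal N(0,1)$, while the clean one is $\mathcal N(0,1/3)$.

## C Proof of Proposition 3

The derivations of (A3) and (A4) do not require fixed actions, and Lemma 4 applies to each $t$ separately. It therefore suffices to estimate $\|\mathbf C_t\mathbf e\|$.

**Arbitrary policies.** We have $\mathbf C_t^2\preceq\mathbf C_t/\varepsilon$ and $\mathbf C_t\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1},\lambda)^{-1}$. So $\|\mathbf C_t\mathbf e\|^2\le1/(\varepsilon\lambda)$. For the IMQ weight, $\zeta^2\lesssim1+t^2\asymp\lambda$, so the right side of (A4) is bounded.

**Coordinate vectors and eigenvectors.** For coordinate actions, either $\mathbf C_t\mathbf e=\mathbf 0$ or Lemma 4 applies with $\mathbf s=\mathbf e$. For eigenvector actions, $\mathbf C_t=\boldsymbol\Pi_t\tilde{\mathbf K}_t^{-1}$, where $\boldsymbol\Pi_t$ is the orthogonal projector onto their span. Lemma 4 with $\mathbf S=\mathbf I$ gives $\|\tilde{\mathbf K}_t^{-1}\mathbf e\|\lesssim1/\lambda$. In both cases $\|\mathbf C_t\mathbf e\|\lesssim1/\lambda$, which gives the upper bound in (6).

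**Conjugate gradients.** With preconditioner $\mathbf P$, the first action is $\mathbf P^{-1}(\mathbf b+\zeta\mathbf e)$. Rescaled to have last entry $1$, it converges to $\mathbf P^{-1}\mathbf e/(\mathbf e^\top\mathbf P^{-1}\mathbf e)$ as $|\zeta|\to\infty$. So Lemma 4 gives $\|\mathbf C_t\mathbf e\|\asymp1/\lambda$ wherever $|\zeta|$ exceeds a fixed threshold. Below that threshold, both $\zeta\|\mathbf C_t\mathbf e\|$ and $\zeta/\lambda$ are bounded. This proves (6). For IterGP, $\psi(t)=\sigma^2t/2$ is unbounded. ∎

*Remark.* For general weights, some restriction on the policy is necessary. Take $n=2$, $\mathbf K=\mathbf I$ and $\omega(t)=(1+t^2)^{-1/2}$, with the single action $(1,\lambda^{-1/2})^\top$. Then $\mathbf S^\top\tilde{\mathbf K}_t\mathbf S=2+\lambda_1+1/\lambda\asymp1$, so $\|\mathbf C_t\mathbf e\|^2\asymp1/\lambda$. By (A4), the PIF grows like $|t|$, although $\psi$ is bounded.
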